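# Momentumized Dual Averaging without Convexity: A Gated MADGRAD Method for Non-smooth Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce gated MADGRAD, a randomized variant of MADGRAD whose convergence theory does not need convexity. For any $M$-Lipschitz objective on $\mathbb R^D$ with initial gap $\Delta$, it finds a $(\delta,\varepsilon)$-stationary point with $\tilde O(\Delta M\sqrt D/(\delta\varepsilon^2))$ exact gradients and $O(D)$ memory. This improves the cutting-plane bound by a factor $\sqrt D$, and improves the dimension-free bound whenever $D\ll M^2/\varepsilon^2$. When $\Delta$ is of order $\delta\varepsilon$, we prove a lower bound for all gradient-only methods that matches up to a logarithm. With stochastic gradients, the leading term depends only on the noise variance. The same inequality gives a last-iterate bound on star-convex problems, which strengthens the MADGRAD convergence theorem.

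## 1 Introduction

Neural network losses are neither convex nor smooth, and their optimizers can store only a few parameter-sized vectors. The MADGRAD method of Defazio and Jelassi (2021) was designed for this setting. It combines dual averaging, momentum in the form of iterate averaging, and a diagonal denominator. For convex losses whose stochastic gradients have entries bounded by $G$, its authors prove that a tuned variant satisfies

$$\mathbb E[f(x_k)-f(x_*)]\le \frac{6\,\|x_0-x_*\|\,G\sqrt D}{\sqrt k}.\tag{1}$$

This theorem says nothing about the non-convex problems the method is used on. It also charges for the full size of the gradients, even when they contain no noise.

We remove both restrictions. We keep the MADGRAD recursion, randomize its weights, and accept each gradient with a probability that depends on whether the iterate is moving uphill. The resulting method obeys one inequality, Theorem 3, on every Lipschitz objective. With a decaying averaging weight, the inequality gives (1) for star-convex functions, with the noise level $\sigma\le G\sqrt D$ in the leading term. With a flat averaging weight, it gives the smallest oracle complexity we know of for finding stationary points in moderate dimension, even among methods with unlimited memory.

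## 2 Problem Setup

We minimize $f:\mathbb R^D\to\mathbb R$. An oracle call at $x$ returns $g(x,\xi)$ for a fresh sample $\xi$, where $g$ is Borel measurable and $\|g(x,\xi)\|_\infty\le G$. Unmarked norms are Euclidean. Put

$$M=G\sqrt D,\qquad \bar g(x)=\mathbb E\,g(x,\xi).$$

Apart from Corollary 4(ii), our upper bounds use only $\|g(x,\xi)\|\le M$.

In place of convexity we assume that, for all $x,y$,

$$f(y)-f(x)=\int_0^1\langle \bar g(x+r(y-x)),\,y-x\rangle\,dr.\tag{2}$$

This holds for the gradient of any differentiable Lipschitz function, with no bound on its curvature. It also holds for subgradients of a convex function, so it covers the setting of (1).

At every $x$, the covariance of $g(x,\xi)$ has trace at most $\sigma^2$ and operator norm at most $\sigma_{\rm op}^2$. One may always take $\sigma_{\rm op}\le\sigma\le M$.

Following Goldstein (1977), we measure stationarity by

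$$\mathcal G_\delta(x)=\operatorname{dist}\big(0,\ \operatorname{conv}\{\bar g(y):\|y-x\|<\delta\}\big).$$

A point is $(\delta,\varepsilon)$-stationary if $\mathcal G_\delta(x)\le\varepsilon$. Our guarantees hold in expectation.

We call $f$ *star-convex* about a minimizer $x_*$ if $f(x)-f(x_*)\le\langle\bar g(x),x-x_*\rangle$ for all $x$.

A run has $n$ rounds and makes $k=2n$ oracle calls. We write $\ell=\log(4n)$, and $\mathbb B(x,r)$ for a closed ball. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms.

## 3 Related Work

Dual averaging with a second averaging step is due to Nesterov and Shikhman (2015). Cutkosky (2019) and Li et al. (2022) give related last-iterate bounds for convex problems, of the same worst-case order as (1). Marsden et al. (2025) separate the noise from the Lipschitz constant using cutting planes. For convex $f$ with $\|x_0-x_*\|\le R$, they need $\tilde O(DR^2\sigma^2/\varepsilon^2+D)$ calls, and a factor $D$ less in the first term for isotropic light-tailed noise. Cutting planes use quadratic memory, and Woodworth and Srebro (2019) ask how far this can be avoided.

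For non-convex Lipschitz functions, Zhang et al. (2020) obtain $\tilde O(\Delta M^2/(\delta\varepsilon^3))$ exact oracle calls. Davis et al. (2022) prove this bound for a standard oracle, and give a cutting-plane method with $\tilde O(\Delta MD/(\delta\varepsilon^2))$ calls. Cutkosky et al. (2023) obtain $O(\Delta M^2/(\delta\varepsilon^3))$ stochastic calls under an assumption of the form (2), which is optimal for large noise in high dimension. These three works are the closest to ours.

Several of our tools come from elsewhere. Exponential step lengths turn function differences into expected inner products in Zhang and Cutkosky (2024), and random clocks appear in Even et al. (2021). Changing the velocity at a rate set by the directional derivative is the mechanism of the bouncy particle sampler (Bouchard-Côté et al., 2018) and of the velocity-jump processes of Monmarché et al. (2020). Our volume argument compares a process with its reversal, as in Crooks (1999), and needs no mixing estimate. Our lower bound uses the pyramid construction for functions with prescribed gradients (Cellina, 1993).

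## 4 Convergence theory beyond MADGRAD

The proof of (1) has two features that limit it:

- It applies convexity between consecutive iterates, as well as between each iterate and $x_*$.
- It pays a squared gradient norm at every step, which forces a rate of $M/\sqrt k$.

Gated MADGRAD is built to avoid both:

- Random step lengths replace the inequality between consecutive iterates by an identity.
- A gate cancels the noiseless part of the squared gradient terms, up to a total that grows only logarithmically with the number of steps.

## 5 Design

### 5.1 Dual averaging on a ball

Let $X=\mathbb B(x_0,R)$. For a positive vector $a$, write $\|v\|_a^2=\sum_d a_dv_d^2$ and

$$Z_a(s)=\arg\min_{z\in X}\Big\{\langle s,z\rangle+\tfrac12\|z-x_0\|_a^2\Big\}.$$

Without the constraint this is the MADGRAD point $x_0-s/a$. The constraint never alters the gradient sum $s$. Updates of $s$ are therefore translations, which preserve volume.

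### 5.2 Gated $\lambda$ sequences

Define a soft clipping function by

$$P(u)=\frac{\log(1+e^{6\ell u})}{6\ell},\qquad \phi(u)=P(u+\tfrac13)-P(u-\tfrac13)-\tfrac13 .$$

It is odd, increasing, bounded by $1/3$ in absolute value, and nearly the identity on $[-1/6,1/6]$.

Each round draws two independent gradients $g_i,h_i$. With probability $\frac12[1+\phi(\kappa\langle h_i,z_i-x_i\rangle)]$, the gradient $g_i$ is added to $s$ with an exponentially distributed weight. Using a separate sample for this decision avoids bias.

For intuition, take exact gradients, a scalar denominator $\alpha$, an inactive constraint and a linear gate. With $q=\langle g,z-x\rangle$, the error incurred in one round is

$$\tfrac12\big[(1+\kappa q)\|g\|^2/\alpha-\kappa q^2\big].$$

The negative term is a friction. It fails to help only when the motion is nearly orthogonal to the gradient. Lemma 9 shows that this cannot persist in finite dimension.

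### 5.3 Momentum

A clock $t_i$ advances by exponential increments, and the averaging weight is $c_{i+1}=1-\Gamma(t_i)/\Gamma(t_{i+1})$. We use two schedules:

- **Decaying:** $\Gamma(t)=t^{3/2}$. This is a random version of the weights $\frac{3/2}{i+3/2}$ behind (1).
- **Flat:** $\Gamma(t)=e^{t/n^2}$. The weights are then identically distributed.

### 5.4 Adaptivity

The denominator $a_{i+1}$ may be a function of $g_1,h_1,\dots,g_i,h_i$. We say that such a rule has *floor* $\alpha>0$ and *complexity* $N$ if:

- $\alpha\le a_{1,d}\le a_{2,d}\le\cdots$ for each coordinate $d$;
- $(a_1,\dots,a_{n+1})$ always lies in a fixed family of at most $(4n)^N$ sequences, each of which changes value at most $N$ times.

A constant denominator has $N=0$. Section 6.1 treats square-root and cube-root rules.

## 6 Convergence Theory

**Algorithm 1: Gated MADGRAD**

**Require:** $x_0$, radius $R$, rounds $n$, gain $\kappa\ge0$, schedule $\Gamma$, denominator rule.

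1. Draw $x_1\in\mathbb B(x_0,R/n^2)$, $s_1\in\mathbb B(0,M)$ and $t_1\in[1,2]$, uniformly and independently. Set $z_1=Z_{a_1}(s_1)$.
2. For $i=1,\dots,n$:
   - Draw independent gradients $g_i,h_i$ at $x_i$, and independent $A_i,\tau_i\sim\mathrm{Exp}(1)$.
   - Draw $B_i\in\{0,1\}$ with mean $\frac12[1+\phi(\kappa\langle h_i,z_i-x_i\rangle)]$. Set $\lambda_i=A_iB_i$.
   - $s_{i+1}=s_i+\lambda_ig_i$.
   - $z_{i+1}=Z_{a_{i+1}}(s_{i+1})$.
   - $t_{i+1}=t_i+\tau_i$ and $c_{i+1}=1-\Gamma(t_i)/\Gamma(t_{i+1})$.
   - $x_{i+1}=(1-c_{i+1})x_i+c_{i+1}z_{i+1}$.
3. Return $x_{n+1}$.

**Theorem 1.** *Define*

$$\mathcal E_k=\frac{6\sigma}{\sqrt k}+C\,\frac{\ell\sqrt D\,M}{k}+C\min\Big\{\sigma_{\rm op}\,\ell^{5/4}\Big(\frac Dk\Big)^{3/4},\ \frac{\ell DM}{k}\Big\}.$$

*Run Algorithm 1 for $k=2n$ oracle calls, with the gain and constant scalar denominator of Appendix A.5.*

*(a) For every $f$ satisfying (2) and every $\delta>0$, the flat schedule with $R=n\delta/2$ gives*

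$$\mathbb E f(x_{n+1})\le f(x_0)-\frac\delta3\big(\mathcal G_\delta(x_0)-\mathcal E_k\big).$$

*(b) If $f$ is also star-convex about $x_*$, the decaying schedule with $R\ge\|x_0-x_*\|$ gives*

$$\mathbb E[f(x_{n+1})-f(x_*)]\le R\,\mathcal E_k .$$

*With the gate switched off and the denominator retuned, both statements hold with $CM/\sqrt k$ in place of $\mathcal E_k$.*

Each round takes $O(D)$ arithmetic operations and memory. Part (b) applies to every problem covered by (1). Its leading term is never larger than the right side of (1), and its other terms are $O(\log k/k)$. For exact gradients, $\mathcal E_k=O(DG\log(2k)/k)$.

Part (a) can be iterated.

**Corollary 2.** *Let $f(x_0)-\inf f\le\Delta$. Perform $J=\lceil6\Delta/(\delta\varepsilon)\rceil$ runs as in part (a), each centered at the previous output. Let $\hat x$ be a uniformly random one of the $J$ centers. For $\varepsilon\le M$, we have $\mathbb E\,\mathcal G_\delta(\hat x)\le\varepsilon$ after $Jk$ calls, where*

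$$k=O\Big(\frac{\sigma^2}{\varepsilon^2}\Big)+\tilde O\Big(\frac{\sqrt D\,M}{\varepsilon}+D\min\Big\{\Big(\frac{\sigma_{\rm op}}\varepsilon\Big)^{4/3},\frac M\varepsilon\Big\}\Big).$$

*Proof.* Summing (a) over the runs gives $\mathbb E\,\mathcal G_\delta(\hat x)\le3\Delta/(J\delta)+\mathcal E_k$. The stated $k$ makes $\mathcal E_k\le\varepsilon/2$. ∎

### 6.1 Adaptivity

Both parts of Theorem 1 come from the following inequality, which allows adaptive denominators. Write $\bar g_i=\bar g(x_i)$ and $\zeta_i=g_i-\bar g_i$.

**Theorem 3.** *Use either schedule, and denominators with floor $\alpha$ and complexity $N$. Put $H=(10D+2N)\ell$ and*

$$\rho=\begin{cases}1/(12n)&\text{if }\kappa\le1/(12MR),\\ 3\ell\kappa^2R^2\sigma_{\rm op}^2&\text{otherwise.}\end{cases}$$

*Suppose $0<\kappa\le\alpha/(200\ell M^2)$ and $\rho\le1/12$. Then for every fixed $y\in X$,*

$$\sum_{i=1}^n\mathbb E\Big[\tfrac12\langle\bar g_i,z_i-x_i\rangle+\lambda_i\langle\bar g_i,x_i-y\rangle\Big]\le\mathcal R(y),\tag{3}$$

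*where*

$$\mathcal R(y)=\tfrac12\mathbb E\|y-x_0\|^2_{a_{n+1}}+\tfrac23\sum_{i=1}^n\mathbb E\|\zeta_i\|^2_{1/a_i}+\frac{H+n\rho^2}{\kappa}+2MR .$$

*For $\kappa=0$, (3) holds with the third term of $\mathcal R$ replaced by $nM^2/(2\alpha)$.*

Appendix A.4 shows that (3) implies both parts of Theorem 1 with error

$$\mathcal E=\frac{10}{3nR}\big(\mathcal R(y)+49MR\big).\tag{4}$$

Here $y=x_*$ in part (b). In part (a), $y$ is a point of $X$ in Goldstein's descent direction from $x_0$.

For two adaptive examples, let $\nu_{i,d}=\sum_{j<i}(g_{j,d}-h_{j,d})^2$. Let $\lceil u\rceil_\alpha$ be the least element of $\{\alpha,2\alpha,4\alpha,\dots\}$ that is at least $u$.

**Corollary 4.** *Take $\kappa=1/(12MR)$ and $\alpha=17\ell M/R$.*

*(i) The scalar rule $a_i=\big\lceil(4M^2+\sum_d\nu_{i,d})^{1/2}/R\big\rceil_\alpha$ needs no knowledge of the noise, and gives*

$$\mathcal E\le \frac{12\sigma}{\sqrt k}+C\,\frac{\ell(D+\ell)M}{k}.$$

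*(ii) For $\gamma\ge R/(D^{1/2}G^{1/3}n^{1/6})$, the cube-root rule $a_{i,d}=\big\lceil(4G^2+\nu_{i,d})^{1/3}/\gamma\big\rceil_\alpha$ gives*

$$\mathcal R(y)\le\sum_d\mathbb E\Big[\frac{(y_d-x_{0,d})^2}{\gamma}(4G^2+\nu_{n+1,d})^{1/3}+\frac\gamma2\,\nu_{n+1,d}^{2/3}\Big]+C\ell^2DMR .$$

Part (ii) has the shape of the coordinate-wise MADGRAD bound, with accumulated noise in place of accumulated gradients.

### 6.2 Comparison to other non-convex methods

The table lists oracle calls divided by $\Delta/(\delta\varepsilon)$, for $\Delta\ge\delta\varepsilon$.

| Method | Oracle | Calls |
|---|---|---|
| Zhang et al. (2020), Davis et al. (2022) | exact values and gradients | $\tilde O(M^2/\varepsilon^2)$ |
| Davis et al. (2022), cutting planes | exact values and gradients | $\tilde O(DM/\varepsilon)$ |
| Cutkosky et al. (2023) | stochastic gradients | $O(M^2/\varepsilon^2)$ |
| Corollary 2 | exact gradients | $\tilde O(\sqrt DM/\varepsilon)$ |
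| Corollary 2 | stochastic gradients | $O(\sigma^2/\varepsilon^2)+\tilde O(DM/\varepsilon)$ |

At $D=M/\varepsilon$, the earlier entries are all of order $(M/\varepsilon)^2$, while the fourth is of order $(M/\varepsilon)^{3/2}$.

If $\sigma_{\rm op}^2=O(\sigma^2/D)$ and $\varepsilon\le G$, the last row also holds with $\sqrt D$ in place of $D$. This follows by applying Young's inequality to $D^{1/3}(\sigma^2/\varepsilon^2)^{2/3}$.

### 6.3 Optimality

Recall that $\sqrt DM=DG$.

**Theorem 5.** *Let $\delta>0$, $0<\varepsilon\le G/32$, $k\le DG/(6000\varepsilon)$ and $D\ge64\log(10k+10)$. Consider any randomized algorithm that makes $k$ exact gradient queries, sees no function values, and outputs $\hat x$. There is an $f\in C^\infty(\mathbb R^D)$ with*

$$\sup_x\|\nabla f(x)\|_\infty\le G,\qquad f(0)-\inf f\le32\delta\varepsilon,\qquad \mathbb E\,\mathcal G_\delta(\hat x)>\varepsilon .$$

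The algorithm may use unlimited memory and computation. On these instances Corollary 2 needs only $192$ runs. So the term $\ell DG/k$ in Theorem 1(a) is optimal for gradient-only methods up to the factor $\ell$, for large $D$ and $D\le k\le e^{D/C}$.

## 7 Discussion

### 7.1 Parameter settings

Our results concern a variant of MADGRAD. It uses random weights, a ball constraint and two gradients per round, and the gain in rate comes from the gate. The constants are large, and the improvement begins only once $k$ exceeds $D$ by logarithmic factors. We report no experiments and make no claim about training performance.

### 7.2 What remains open

Theorem 5 does not cover methods that use function values. It also does not establish the linear dependence on $\Delta/(\delta\varepsilon)$. Its hard functions oscillate on an extremely fine scale, which the Lipschitz class permits.

We do not know whether the third term of $\mathcal E_k$ is necessary. We claim no optimality for the $1/k$ term on convex problems, where cutting planes need fewer queries.

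## 8 Conclusion

Random weights and a gate let momentumized dual averaging be analyzed without convexity, with only the gradient noise in the leading error term. The analysis strengthens the MADGRAD guarantee and lowers the known oracle complexity of non-smooth non-convex optimization in moderate dimension.

## Appendix A. Theory

### A.1 Notation

Translate so that $x_0=0$. Let $\mathbb E_i$ condition on everything before round $i$, which includes $x_i,s_i,t_i,a_i$. Define

$$z_i^+=Z_{a_i}(s_i+A_ig_i),\qquad q_i=\langle\bar g_i,z_i-x_i\rangle,\qquad q_i^+=\langle\bar g_i,z_i^+-x_i\rangle,$$

$$u_i=\kappa q_i,\qquad u_i^+=\kappa q_i^+,\qquad \psi_i=\mathbb E_i\,\phi(\kappa\langle h_i,z_i-x_i\rangle).$$

The same formulas define $q_{n+1}$ and $\psi_{n+1}$. All $x_i,z_i$ lie in $X$, so $|q_i|\le2MR$. Given the past, $B_i$ is independent of $(g_i,A_i)$, and

$$\mathbb E_i\lambda_i=\mathbb E_iB_i=\tfrac12(1+\psi_i)\in[\tfrac13,\tfrac23].$$

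For $\tau\sim\mathrm{Exp}(1)$ and bounded measurable $\varphi$, Fubini's theorem gives

$$\mathbb E\int_0^\tau\varphi(r)\,dr=\mathbb E\,\varphi(\tau).\tag{5}$$

### A.2 Support function

As in Nesterov (2009), let

$$V_a(s)=\max_{z\in X}\{-\langle s,z\rangle-\tfrac12\|z\|_a^2\}.$$

This is nonincreasing in $a$. Strong convexity of $\frac12\|\cdot\|_a^2$ gives the standard properties

$$\nabla V_a(s)=-Z_a(s),\qquad \|Z_a(s)-Z_a(s')\|_a\le\|s-s'\|_{1/a}.\tag{6}$$

In particular,

$$|q_i^+-q_i|\le A_iM^2/\alpha.\tag{7}$$

### A.3 Lemmas

**Lemma 6.** *For fixed $y\in X$,*

$$\sum_{i=1}^n\mathbb E\Big[\tfrac{1+\psi_i}2\,q_i^++\lambda_i\langle\bar g_i,x_i-y\rangle\Big]\le\tfrac12\mathbb E\|y\|_{a_{n+1}}^2+\tfrac23\sum_{i=1}^n\mathbb E\|\zeta_i\|_{1/a_i}^2+2MR .$$

*Proof.* Let $K_i=V_{a_i}(s_i)+\langle s_i,y\rangle$. Then $K_1\le2MR$ and $K_{n+1}\ge-\frac12\|y\|^2_{a_{n+1}}$. By monotonicity in $a$ and (6),

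$$K_{i+1}-K_i\le-B_i\int_0^{A_i}\langle g_i,Z_{a_i}(s_i+rg_i)-y\rangle\,dr .$$

Conditional independence and (5) give

$$\mathbb E_i[K_{i+1}-K_i]\le-\tfrac{1+\psi_i}2\,\mathbb E_i\big[q_i^++\langle\bar g_i,x_i-y\rangle+\langle\zeta_i,z_i^+-y\rangle\big].$$

The noise $\zeta_i$ is centered and independent of $A_i$. So, by (6),

$$\mathbb E_i\langle\zeta_i,z_i^+-y\rangle=\mathbb E_i\langle\zeta_i,z_i^+-Z_{a_i}(s_i+A_i\bar g_i)\rangle\ge-\mathbb E_i\|\zeta_i\|_{1/a_i}^2 .$$

Summing over $i$ proves the claim. ∎

To obtain (3) we must bound $\sum_i\mathbb E[q_i-(1+\psi_i)q_i^+]$. We split $u=\phi(u)+e(u)$ and treat the two parts separately. Since $P(u)-P(-u)=u$, the excess is

$$e(u)=P(u-\tfrac13)-P(-u-\tfrac13).$$

**Lemma 7.** *Under the assumptions of Theorem 3 with $\kappa>0$,*

$$|\psi_i-\phi(u_i)|\le\rho,\qquad \mathbb E_i\big[e(u_i)-(1+\psi_i)e(u_i^+)\big]\le\frac1{24n}.$$

*Proof.* Put $\beta=P(-1/6)\le1/(24n)$. Then $|e|\le\beta$ on $[-1/6,1/6]$.

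The gate's argument $\kappa\langle h_i,z_i-x_i\rangle$ has conditional mean $u_i$. If $\kappa\le1/(12MR)$, it lies in $[-1/6,1/6]$, and so $|\psi_i-\phi(u_i)|\le2\beta\le\rho$. Otherwise, its variance is at most $4\kappa^2R^2\sigma_{\rm op}^2$, and Taylor's theorem with $|\phi''|\le3\ell/2$ gives the first claim.

For the second claim, drop the index $i$ and let $Q=P(u-\frac13)+P(-u-\frac13)$. The function $\log P$ is $6\ell$-Lipschitz, because $w/(1+w)\le\log(1+w)$ for $w\ge0$. By (7) and the bound on $\kappa$, we have $6\ell|u^+-u|\le0.03A$. Hence

$$\mathbb E_i|e(u^+)-e(u)|\le Q\,(\mathbb E\exp(0.03A)-1)\le Q/32 .$$

As $1+\psi\le4/3$, the expectation to be bounded is at most $-\psi e(u)+Q/24$. There are three cases.

- If $|u|\le1/6$, this is at most $\beta/3+\beta/12\le\beta$.
- If $u>1/6$, then $\psi\ge\frac16-\beta-\rho\ge\frac1{24}$. Also $e(u)\ge0$ and $Q\le e(u)+2\beta$, so the expression is at most $\beta/12$.
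- The case $u<-1/6$ is symmetric. ∎

**Lemma 8.** *Let $\chi,F\ge0$ be measurable on $\mathbb R^m$, with $\chi$ bounded, and let $b\in\mathbb R^m$. Then*

$$\int\chi(y)\int_0^\infty \exp\Big(-\int_0^r\chi(y+r'b)\,dr'\Big)F(y+rb)\,dr\,dy\le\int F(y)\,dy .$$

*Proof.* Substitute $y'=y+rb$. The factor multiplying $F(y')$ is

$$\int_0^\infty\chi(y'-rb)\exp\Big(-\int_0^r\chi(y'-r'b)\,dr'\Big)dr=1-\exp\Big(-\int_0^\infty\chi(y'-rb)\,dr\Big)\le1 .\qquad∎$$

The next lemma is the central step. It holds for any bounded vector field $\bar g$.

**Lemma 9.** *Under the assumptions of Theorem 3 with $\kappa>0$,*

$$\sum_{i=1}^n\mathbb E\big[\phi(u_i)-(1+\psi_i)\phi(u_i^+)\big]\le2(9D+2N)\ell+\tfrac32n\rho^2+\tfrac23 .$$

*Proof.* The state $\omega=(x,s,t)$ lies in $\Omega=X\times\mathbb R^D\times[1,\infty)$. Give $\Omega$ the measure $d\mu=\Gamma(t)^D\,dx\,ds\,dt$. For a fixed denominator $a$, define

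$$\phi_a(\omega)=\phi\big(\kappa\langle\bar g(x),Z_a(s)-x\rangle\big),\qquad \psi_a(\omega)=\mathbb E_\xi\,\phi\big(\kappa\langle g(x,\xi),Z_a(s)-x\rangle\big),$$

$$T^a_r\omega=\Big(Z_a(s)+\frac{\Gamma(t)}{\Gamma(t+r)}\big(x-Z_a(s)\big),\ s,\ t+r\Big).$$

Round $i$ first moves $\omega_i$ to $\omega_i'=(x_i,s_{i+1},t_i)$, and then to $\omega_{i+1}=T^{a_{i+1}}_{\tau_i}\omega_i'$. We attach a weight to each move:

$$w_i=\Big[\frac{1+\phi(u_i)}{1+\psi_i}\exp\Big(-\int_0^{A_i}\phi_{a_i}(x_i,s_i+rg_i,t_i)\,dr\Big)\Big]^{B_i},$$

$$w_i'=\exp\Big(\frac12\int_0^{\tau_i}\psi_{a_{i+1}}(T_r^{a_{i+1}}\omega_i')\,dr\Big).$$

*Step 1: one round with deterministic denominators.* Let $F\ge0$ be measurable. We claim that

$$\int\mathbb E[w_iF(\omega_i')\mid\omega_i=\omega]\,d\mu\le\int(1-\psi_{a_i}/2)F\,d\mu.\tag{8}$$

The event $B_i=0$ contributes $\int\frac12(1-\psi_{a_i})F\,d\mu$. On $B_i=1$, the factor $1+\psi_i$ in the probability cancels the denominator of $w_i$. The law of $g_i$ depends only on $x$. We may therefore fix $(x,t,g_i)$ and apply Lemma 8 in the variable $s$, with $b=g_i$ and $\chi=1+\phi_{a_i}$. This bounds the contribution by $\frac12\int F\,d\mu$, and proves (8).

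For the second move, use the coordinates $\big(\Gamma(t)(x-Z_{a_{i+1}}(s)),\,s,\,t\big)$. In them $\mu$ is Lebesgue measure, and $T_r^{a_{i+1}}$ is translation of $t$ by $r$. This translation maps $\Omega$ into itself. Apply Lemma 8 with $\chi=1-\psi_{a_{i+1}}/2$, extending $\chi$ and $F$ by zero outside $\Omega$:

$$\int(1-\psi_{a_{i+1}}/2)\,\mathbb E[w_i'F(\omega_{i+1})\mid\omega_i'=\omega]\,d\mu\le\int F\,d\mu.\tag{9}$$

If $a_{i+1}=a_i$, then (8) and (9) compose to give

$$\int\mathbb E[w_iw_i'F(\omega_{i+1})\mid\omega_i=\omega]\,d\mu\le\int F\,d\mu .$$

If $a_{i+1}\ne a_i$, the same holds with a factor $7/5$ on the right, since $1-\psi_a/2\in[5/6,7/6]$.

*Step 2: all rounds.* The density of $\omega_1$ with respect to $\mu$ is at most

$$p_{\max}=\frac{n^{2D}}{\operatorname{vol}(X)\operatorname{vol}(\mathbb B(0,M))}.$$

For each deterministic sequence in the family of Section 5.4, Step 1 and the Markov property give

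$$\mathbb E\Big[F(\omega_{n+1})\prod_iw_iw_i'\Big]\le(7/5)^Np_{\max}\int F\,d\mu .$$

Now drive the adaptive run and all these deterministic runs by the same random inputs. On each outcome, the adaptive run coincides with one of them. Its value of $F(\omega_{n+1})\prod_iw_iw_i'$ is thus at most the sum of theirs. There are at most $(4n)^N$ terms, so the adaptive run satisfies

$$\mathbb E\Big[F(\omega_{n+1})\prod_iw_iw_i'\Big]\le \exp(2N\ell)\,p_{\max}\int F\,d\mu.\tag{10}$$

Choose

$$F(\omega)=\Gamma(t)^{-D}\exp\Big(-\frac{D\|s\|}{(n+1)M}-\frac t{n+2}\Big).$$

Using $\int \exp(-\|s\|/r)\,ds=D!\operatorname{vol}(\mathbb B(0,r))$ and $D!\le D^D$, we get

$$p_{\max}\int F\,d\mu\le n^{2D}(n+1)^D(n+2)\le \exp(4D\ell).$$

We have $\mathbb E\|s_{n+1}\|\le(n+1)M$ and $\mathbb E\,t_{n+1}\le n+2$. For both schedules $\mathbb E\log\Gamma(t_{n+1})\le3\ell$. Hence $-\mathbb E\log F(\omega_{n+1})\le5D\ell$, and Jensen's inequality in (10) gives

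$$\sum_{i=1}^n\mathbb E\log(w_iw_i')\le(9D+2N)\ell.\tag{11}$$

*Step 3: the expected logarithms.* The increment $\tau_i$ is independent of $(\omega_i',a_{i+1})$. Applying (5) to both weights,

$$2\,\mathbb E\log(w_iw_i')=\mathbb E\Big[(1+\psi_i)\log\frac{1+\phi(u_i)}{1+\psi_i}-(1+\psi_i)\phi(u_i^+)+\psi_{i+1}\Big].$$

By $\log r\ge1-1/r$ and Lemma 7,

$$(1+\psi_i)\log\frac{1+\phi(u_i)}{1+\psi_i}\ge\phi(u_i)-\psi_i-\frac{(\phi(u_i)-\psi_i)^2}{1+\phi(u_i)}\ge\phi(u_i)-\psi_i-\tfrac32\rho^2 .$$

Sum over $i$. The terms $\psi_{i+1}-\psi_i$ telescope to at least $-2/3$, and (11) finishes the proof. ∎

### A.4 Convergence rate

*Proof of Theorem 3.* For $\kappa>0$, adding Lemmas 7 and 9 gives

$$\kappa\sum_{i=1}^n\mathbb E[q_i-(1+\psi_i)q_i^+]\le2(9D+2N)\ell+\tfrac32n\rho^2+1\le2(H+n\rho^2).$$

Divide by $2\kappa$ and add Lemma 6.

For $\kappa=0$ we have $\psi_i=0$, and (7) gives $\frac12\sum_i\mathbb E[q_i-q_i^+]\le nM^2/(2\alpha)$. Again add Lemma 6. ∎

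We now derive both parts of Theorem 1 with the error $\mathcal E$ of (4). Let $W=\Gamma/(2\Gamma')$. Thus $W=n^2/2$ for the flat schedule and $W(t)=t/3$ for the decaying one.

During the second move of round $i$, the iterate follows a straight path with $\dot x=(z_{i+1}-x)/(2W(t))$. For any constant $f_\circ$, equations (2) and (5) therefore give

$$\mathbb E\big[W(t_{i+1})(f(x_{i+1})-f_\circ)-W(t_i)(f(x_i)-f_\circ)\big]=\mathbb E\big[W'\cdot(f(x_{i+1})-f_\circ)+\tfrac12q_{i+1}\big].\tag{12}$$

Note also that (2) makes $f$ an $M$-Lipschitz function.

**Part (a).** Sum (12), and use $\|x_1\|\le R/n^2$ and $|q_i|\le2MR$:

$$\frac{n^2}2\,\mathbb E[f(x_{n+1})-f(0)]\le\tfrac12\sum_{i=1}^n\mathbb E\,q_i+\tfrac52MR.\tag{13}$$

Write $\mathcal G=\mathcal G_\delta(0)\le M$. Let $v$ be the normalized least-norm point of the closed convex hull of $\{\bar g(x):\|x\|<\delta\}$, with $v=0$ if $\mathcal G=0$. Then $\langle\bar g(x),v\rangle\ge\mathcal G$ whenever $\|x\|<\delta$.

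Since $c_{i+1}\le\tau_i/n^2$, induction gives $\|x_i\|\le Rt_i/n^2=\delta t_i/(2n)$. It follows that

$$\mathbb E_i[\lambda_i]\,\langle\bar g_i,v\rangle\ge\mathcal G/3-M\,\mathbf 1\{t_i\ge2n\}.$$

For $i\le n$, Markov's inequality for $\exp(t_i/2)$ gives $\Pr(t_i\ge2n)\le2^{n-1}\exp(1-n)\le2/n$. Also $\mathbb E\,t_i\le i+1$, so

$$\sum_{i=1}^n\mathbb E\,\lambda_i\langle\bar g_i,x_i\rangle\ge-\frac{2MR}{3n^2}\sum_{i=1}^n(i+1)\ge-\tfrac43MR .$$

Apply (3) with $y=-Rv$ and substitute into (13):

$$\frac{n^2}2\,\mathbb E[f(x_{n+1})-f(0)]\le-\frac{Rn\mathcal G}3+\mathcal R(y)+6MR\le-\frac{Rn}3(\mathcal G-\mathcal E).$$

With $R=n\delta/2$, this is the claim.

**Part (b).** Let $\Delta_i=f(x_i)-f(x_*)\in[0,2MR]$. Star-convexity and $\mathbb E_i\lambda_i\ge1/3$ give $\mathbb E\,\lambda_i\langle\bar g_i,x_i-x_*\rangle\ge\frac13\mathbb E\Delta_i$. Sum (12) with $f_\circ=f(x_*)$, and apply (3) with $y=x_*$:

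$$\tfrac13\mathbb E[t_{n+1}\Delta_{n+1}]\le\sum_{i=1}^n\mathbb E\big[\tfrac13\Delta_i+\tfrac12q_i\big]+\big(\tfrac43+\tfrac23+2\big)MR\le\mathcal R(x_*)+4MR .$$

The Chernoff bound for a sum of $n$ exponentials gives

$$\Pr(t_{n+1}<0.9n)\le(0.9\exp(0.1))^n\le \exp(-n/200)\le74/n .$$

Hence

$$\mathbb E\Delta_{n+1}\le\frac{\mathbb E[t_{n+1}\Delta_{n+1}]}{0.9n}+\frac{148MR}n\le\frac{10}{3n}\big(\mathcal R(x_*)+49MR\big)=R\,\mathcal E .$$

### A.5 Parameter settings

To finish the proof of Theorem 1, we choose parameters for which $\mathcal E\le\mathcal E_k$. Take every denominator entry equal to $\alpha$, so that $N=0$ and $H=10D\ell$.

If $n\ge144H$, set

$$\alpha R=\max\Big\{\sigma\sqrt n,\ 70M\sqrt{\ell H},\ \min\big\{42\sigma_{\rm op}\ell^{1/2}H^{3/4}n^{1/4},\,288HM\big\}\Big\},\qquad\kappa=\frac{24H}{\alpha R^2}.$$

The second entry of the maximum ensures $\kappa\le\alpha/(200\ell M^2)$.

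If $\kappa\le1/(12MR)$, then $\rho=1/(12n)$. Otherwise $\alpha R<288HM$, so $\alpha R\ge42\sigma_{\rm op}\ell^{1/2}H^{3/4}n^{1/4}$, and

$$\rho=\frac{1728\,\ell H^2\sigma_{\rm op}^2}{(\alpha R)^2}\le\sqrt{H/n}.$$

In both cases $\rho\le1/12$ and $n\rho^2\le H$. For every $y\in X$, it follows that

$$\mathcal R(y)/R\le\tfrac7{12}\alpha R+\tfrac23\sigma\sqrt n+2M .$$

Bound the maximum defining $\alpha R$ by a sum, and insert this into (4). The coefficient of $\sigma/\sqrt k$ is $\frac{10}3\cdot\frac54\cdot\sqrt2<6$. The other terms have the form stated in $\mathcal E_k$.

For any $n$, the choice $\kappa=0$ and $\alpha R=M\sqrt n$ gives $\mathcal R(y)\le\frac53MR\sqrt n+2MR$. Thus $\mathcal E\le CM/\sqrt k$, which is the last claim of Theorem 1. We use this choice when $n<144H$, where $M/\sqrt k\le C\ell\sqrt DM/k$. ∎

### A.6 Adaptive case

*Proof of Corollary 4.* The stated $\kappa$ and $\alpha$ satisfy Theorem 3 with $\rho=1/(12n)$. So $(H+n\rho^2)/\kappa\le13HMR$.

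In both rules, the quantity being rounded is at most $\alpha\sqrt n$. Each entry therefore has at most $\lceil\frac12\log_2n\rceil\le\ell$ levels above $\alpha$. A sequence is determined by the first time each level is reached, and each such time has at most $n+2\le4n$ possibilities. Hence $N\le\ell$ in (i) and $N\le D\ell$ in (ii).

We use three elementary facts:

- $u\le\lceil u\rceil_\alpha\le\alpha+2u$.
- $\mathbb E_i\zeta_{i,d}^2=\frac12\mathbb E_i[\nu_{i+1,d}-\nu_{i,d}]$.
- For a nondecreasing sequence with $\nu_1=0$ and $0<p<1$, comparison with an integral gives $\sum_i(\nu_{i+1}-\nu_i)\nu_{i+1}^{-p}\le\nu_{n+1}^{1-p}/(1-p)$. Terms with $\nu_{i+1}=0$ are read as zero.

For (i), put $\nu_i=\sum_d\nu_{i,d}$. Then $a_i\ge\sqrt{\nu_{i+1}}/R$. The first two terms of $\mathcal R(y)$ total at most

$$\tfrac12\alpha R^2+2MR+\tfrac53R\,\mathbb E\sqrt{\nu_{n+1}} .$$

Now use $\mathbb E\sqrt{\nu_{n+1}}\le\sigma\sqrt k$ in (4). The leading coefficient is $100/9<12$.

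For (ii), we have $a_{i,d}\ge\nu_{i+1,d}^{1/3}/\gamma$. The same facts, applied to each coordinate with $p=1/3$, give the stated bound. ∎

## Appendix B. Lower bound

We first show that the exact gradient of a finely oscillating function can imitate a noisy oracle. We then choose noise that hides a descent direction without creating stationary points.

### B.1 Imitating noise

For a distribution $\pi$ and a radius $r$, define the *ideal oracle* as follows. It draws $Y_1,\dots,Y_k$ independently from $\pi$, and independently of $r$. If query $i$ is within distance $r$ of an earlier fresh query, it receives the answer given to the first such query. Otherwise query $i$ is *fresh* and receives $Y_i$.

**Lemma 10.** *Fix $k\ge1$, $\eta\in(0,1)$ and a finite family of distributions on $\mathbb R^D$, each supported on at least two affinely independent points. There is a random radius $r$, with one law for the whole family, such that the following holds. For each $\pi$ in the family, with mean $\bar y$, there is a random $\Phi\in C^\infty(\mathbb R^D)$ for which:*

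1. *$|\Phi(x)-\langle\bar y,x\rangle|\le\eta$ and $\operatorname{dist}(\nabla\Phi(x),\operatorname{conv}\operatorname{supp}\pi)\le\eta$ for all $x$;*
2. *for every deterministic algorithm making $k$ queries, the transcripts under $\nabla\Phi$ and under the ideal oracle are within total variation distance $\eta$.*

*Proof.* Put $\eta'=\eta/(3k)$.

*A periodic function.* Let $y_j$ be the atoms of $\pi$. Let $\Lambda$ be a full-rank lattice in $E=\operatorname{span}\{y_j-\bar y\}$, and set

$$\chi(x)=\max_{b\in\Lambda}\min_j\langle y_j-\bar y,\,x-b\rangle .$$

The origin is interior to $\operatorname{conv}\{y_j-\bar y\}$ within $E$, so the maximum is locally finite. Thus $\chi$ is continuous and piecewise affine, with gradients among the $y_j-\bar y$. It is $\Lambda$-periodic and constant along $E^\perp$, hence bounded.

Let $U$ be uniform on a fundamental cell of $\Lambda$. Periodicity gives $\mathbb E\nabla\chi(x+U)=0$ for every $x$. Barycentric coordinates are unique, so $\bar y+\nabla\chi(x+U)$ has law $\pi$.

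Let $\tilde\chi$ be a mollification of $\chi$ at radius $\beta<1$. Then $\bar y+\nabla\tilde\chi$ lies in $\operatorname{conv}\operatorname{supp}\pi$. The function $\chi$ is locally affine outside a closed periodic null set. So for small $\beta$ and every $x$, with probability at least $1-\eta'$,

$$\nabla\tilde\chi(x'+U)=\nabla\chi(x+U)\quad\text{for all }x'\in\mathbb B(x,\beta).\tag{14}$$

*Independent cubes.* Tile $\mathbb R^D$ by cubes $Q$ of side $S>1$, with a uniformly random offset. Fix a smooth cutoff with values in $[0,1]$, supported inside the open unit cube, that equals $1$ on a concentric cube of volume greater than $1-\eta'$. Let $\vartheta_Q$ be its rescaled copy on $Q$. With independent copies $U_Q$ of $U$, put

$$\Phi_1(x)=\langle\bar y,x\rangle+\sum_Q\vartheta_Q(x)\,\tilde\chi(x+U_Q).$$

On $Q$, the gradient is $\bar y+\vartheta_Q\nabla\tilde\chi$, which lies in $\operatorname{conv}\operatorname{supp}\pi$, plus a term of size $O(1/S)$. Take $S$ so large that this term is at most $\eta$. Take it also so large that any fixed ball of radius $\beta$ lies in one set $\{\vartheta_Q=1\}$ with probability at least $1-\eta'$.

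*A hidden scale.* Draw $I$ uniformly from $\{1,\dots,\lceil3k^2k!/\eta\rceil\}$, and set

$$h=h_0\big(\beta/(S\sqrt D)\big)^I,\qquad \Phi(x)=h\,\Phi_1(x/h),\qquad r=\beta h .$$

For small $h_0$, property 1 holds. The family is finite, so $\beta,S,h_0$ can be chosen in common for all its members.

*Coupling.* Run the ideal oracle with $Y_i=\bar y+\nabla\chi(x_i/h+U_i)$, where $x_i$ is query $i$ and the $U_i$ are fresh copies of $U$. The $Y_i$ are then independent with law $\pi$, and independent of $I$ and of the offset. Set $U_Q=U_i$ when $x_i/h$ is the first rescaled query in $Q$, and give unvisited cubes independent shifts. This gives $\Phi$ its correct law.

Consider three bad events.

- *Some distance between two queries lies in $(\beta h,\,S\sqrt Dh]$.* Given the $Y_i$, the queries are determined by which earlier answer, if any, each one copies. There are at most $k!$ such patterns, hence at most $k^2k!$ possible distances. The intervals for different values of $I$ are disjoint, so this event has probability at most $\eta/3$.
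- *Some ball $\mathbb B(x_i/h,\beta)$ lies in no set $\{\vartheta_Q=1\}$.* The ideal queries are independent of the offset, so this has probability at most $k\eta'=\eta/3$.
- *Property (14) fails for some pair $(x_i/h,U_i)$.* This also has probability at most $\eta/3$.

Outside these events, distinct fresh queries lie in distinct cubes. Every other query lies in the same cube as the fresh query it copies, within the region where the gradient is constant. All ideal answers therefore equal $\nabla\Phi(x_i)$, which proves property 2. ∎

### B.2 Proof of Theorem 5

By averaging, it suffices to give a random $f$ that defeats every deterministic algorithm.

*The noise.* Let $m$ be the largest power of two below $D$, so $m\ge D/2$. Let $b_1,\dots,b_m\in\{\pm1\}^m$ be the rows of a Hadamard matrix, placed in the first $m$ coordinates. Let $\mathbf e$ be coordinate vector number $m+1$. Draw $\theta\in\{\pm1\}^m$ uniformly, and set

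$$w=\frac1m\sum_j\theta_jb_j,\qquad p=\frac{16\varepsilon}G\le\frac12 .$$

Then $\|w\|=1$ and $\langle\theta_jb_j,w\rangle=1$ for each $j$.

Let $\pi_\theta$ put mass $1-p$ on $\mathbf e$, and mass $p/m$ on each point $\mathbf e+(\theta_jb_j-\mathbf e)/p$. These atoms are affinely independent, and their mean is $w$. Every atom $Y$ satisfies

$$\|Y\|_\infty\le1/p,\qquad\langle Y,w+\mathbf e\rangle=1 .$$

Take $\Phi$ from Lemma 10 for the family $\{\pi_\theta\}$, with $\eta=1/10$.

*The function.* Write $\Pi x$ for the projection onto the first $m$ coordinates. Fix a smooth $\Theta$ with $0\le\Theta'\le1$, $\Theta\le3$, and $\Theta(u)=u$ for $u\le2$. Define

$$\Psi(x)=\Phi(x)-\tfrac12\sqrt{1+\|\Pi x\|^2},\qquad f(x)=-8\varepsilon\delta\,\Theta\big(\Psi(x/\delta)\big).$$

Then

$$\|\nabla f\|_\infty\le8\varepsilon(1/p+0.6)\le G,\qquad f(0)-\inf f\le8\varepsilon\delta\,(0.6+3)\le32\varepsilon\delta .$$

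At every point,

$$\Big\langle\nabla\Psi,\frac{w+\mathbf e}{\sqrt2}\Big\rangle\ge\frac1{\sqrt2}-\frac1{10}-\frac1{2\sqrt2}>\frac14.\tag{15}$$

Call $x$ *unaligned* if $\langle w,x\rangle\le\|\Pi x\|/2$. If $x$ is unaligned and $\|x'-x\|\le\delta$, then $\Psi(x'/\delta)\le\frac32+\frac1{10}<2$. Consequently

$$\nabla f(x')=-8\varepsilon\nabla\Psi(x'/\delta).\tag{16}$$

By (15), every unaligned point has $\mathcal G_\delta(x)\ge2\varepsilon$.

*The algorithm stays unaligned.* Answer each query by the right side of (16). This takes one query to $\nabla\Phi$, and it reproduces the true run as long as all queries are unaligned.

Replace $\nabla\Phi$ by the ideal oracle, at a cost of $1/10$ in probability. The queries and the output are now functions of $(r,Y_1,\dots,Y_k)$.

The samples $Y_i$ reveal at most $kp\le m/160$ signs in expectation. With probability at least $9/10$ they reveal at most $m/16$. Condition on such samples and on $r$. The unrevealed signs remain independent and uniform.

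For any query or output $x$,

$$\langle w,x\rangle=\sum_j\theta_j\frac{\langle b_j,x\rangle}m,\qquad\sum_j\Big(\frac{\langle b_j,x\rangle}m\Big)^2=\frac{\|\Pi x\|^2}m .$$

By Cauchy–Schwarz, the revealed signs contribute at most $\|\Pi x\|/4$. By Hoeffding's inequality, the remaining signs contribute more than $\|\Pi x\|/4$ with probability at most $\exp(-m/32)$. A union bound over the $k+1$ points costs at most $(k+1)\exp(-D/64)\le1/10$.

So in the true run, all queries and the output are unaligned with probability at least $7/10$. Therefore $\mathbb E\,\mathcal G_\delta(\hat x)\ge1.4\,\varepsilon>\varepsilon$. ∎
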